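# Near-optimal solutions of the planar Assignment Problem: the exponent 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Match $n$ independent uniform points of a square of area $n$ to $n$ others, with the squared distance as cost. We prove that the cheapest assignment differing from the optimal one in at least a fraction $\delta$ of its edges has excess cost $\delta^{8/3+o(1)}$ per point. This holds in probability, when first $n\to\infty$ and then $\delta\to0$. In the same sense, a penalty $\epsilon$ on the optimal edges changes a fraction $\epsilon^{3/5+o(1)}$ of them. The mean-field values of these exponents are $3$ and $1/2$. The proof uses the matching tree of Caracciolo, Sicuro and Sportiello, and controls all cheap alternating paths through the two-arm and three-arm events of this one tree.

## 1. Introduction

### 1.1. The result

Let the *sites* $x_1,\dots,x_n$ and the *points* $y_1,\dots,y_n$ be independent and uniform in $\Omega=[0,\sqrt n]^2$. The cost $\mathcal W(M)$ of a perfect matching $M$ of sites to points is the sum of the squared lengths of its edges. Let $M_\star$ be the optimal matching, and set
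$$
\mathcal E_n(\delta)=\frac1n\min\big\{\mathcal W(M)-\mathcal W(M_\star):\ |M\smallsetminus M_\star|\ge\delta n\big\}.
$$
For $\epsilon>0$, let $M_\epsilon$ minimise $\mathcal W(M)+\epsilon|M\cap M_\star|$, and set $\delta_n(\epsilon)=|M_\epsilon\smallsetminus M_\star|/n$.

**Theorem 1.1.** *For every $\theta>0$,*
$$
\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \mathbb P\big(\delta^{8/3+\theta}\le\mathcal E_n(\delta)\le\delta^{8/3-\theta}\big)=1,
$$
$$
\lim_{\epsilon\to0}\ \liminf_{n\to\infty}\ \mathbb P\big(\epsilon^{3/5+\theta}\le\delta_n(\epsilon)\le\epsilon^{3/5-\theta}\big)=1.
$$

The exponents come from the spanning tree on the sites constructed in [11]. In the gauge attached to this tree, passing a point from a site to its parent costs nothing. Suppose that a branch travels a distance $r$ and comes back next to its start. One more move closes it into an alternating cycle, with about $r^{5/4}$ edges and cost $r^{o(1)}$. There is roughly one such cycle in each box of side $r$. This gives $\delta\approx r^{-3/4}$ at a cost $r^{-2}$ per point.

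The main work is to show that nothing does better. A competing cycle may leave the tree many times through moves of very small cost, and such moves have positive density. We show that a path of cheap moves can be replaced by one with the same ends that, locally, leaves the tree at only a bounded number of places. Each unavoidable departure forces three disjoint branches of the tree. The three-arm exponent is $2$, which exactly cancels the freedom in choosing where to depart.

Sections 2–4 describe the tree and the random network on which it lives. Section 5 bounds its arm probabilities. Sections 6 and 7 give the two halves of the theorem.

### 1.2. The context in Statistical Mechanics

The growth of $\mathcal E_n(\delta)$ measures the rigidity of a ground state. Aldous [2] proved that in the mean-field Assignment Problem the excess cost stays positive for each $\delta>0$. Aldous and Percus [4] proposed the exponent of $\delta$ as a way to sort optimization problems into universality classes. Their penalty is the $\epsilon$-coupling used for spin glasses [23]. They found the exponent $3$ for mean-field matchings and tours. From simulations they suggested the same value for Euclidean tours and non-bipartite matchings in every dimension $d\ge2$. The exponent $2$ of the minimum spanning tree was proved in [3].

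Theorem 1.1 shows that the planar bipartite problem with quadratic cost does not have the mean-field exponent. We do not treat other costs or the non-bipartite problem, and we obtain exponents only, without constants.

For our model, the simulations of [10] indicate that the cycle created by forbidding one optimal edge has dimension close to $5/4$. The authors of [11] conjecture that their tree has the scaling limit of the Uniform Spanning Tree. We neither assume nor prove that convergence. Theorem 1.1 is a minimum over all matchings, and needs estimates on rare events at many places and scales at once.

Several of our tools have close precedents.

- The change of variables in Section 2 is a Euclidean analogue of the one used by Mordant [22] in the mean-field model.
- The regularity of the network comes from Goldman, Huesmann and Otto [13].
- Discrete harmonic functions on such networks were studied in [6, 9, 14]. Lemma 4.1 is a variant of those results, proved here because we also need it for perturbed networks. The use of planarity to compare harmonic functions is as in [24].
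- On lattices the arm exponents go back to Majumdar [21] and Kenyon [15]. Our computation by Fomin's identity [12] and loops of odd winding follows Lawler [17]; see also [8].
- The measure on cycles in Section 7 is related to that of [7].

## 2. The matching tree and its law

### 2.1. The gauge

For $\phi\in\mathbb R^n$, taken modulo constants, put
$$
\psi_a(y)=x_a\cdot y-\phi_a,\qquad \psi=\max_a\psi_a,\qquad \rho(y,a)=2(\psi(y)-\psi_a(y))\ge0 .
$$
The *reduced cost* $\rho(y,a)$ differs from $|x_a-y|^2$ by a function of $a$ plus a function of $y$. Define the cells, their masses, the facets and the conductances by
$$
V_a=\{y\in\Omega:\rho(y,a)=0\},\qquad m_a=|V_a|,\qquad F_{ab}=V_a\cap V_b,\qquad c_{ab}=\frac{|F_{ab}|}{|x_a-x_b|}.
$$
Here $|F_{ab}|$ is a length. Let $G$ be the network on the sites with these conductances.

Apply [11, Theorems 3.5 and 3.8] to the $n$ sites and the $n-1$ points $y_1,\dots,y_{n-1}$. In our notation these results give, almost surely, a vector $\phi$ and a spanning tree $T=\{e_1,\dots,e_{n-1}\}$ on the sites such that $y_j\in F_{e_j}$ for all $j$.

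This pair is unique. Orient such a tree towards any site, and give each $y_j$ to the tail of $e_j$. The resulting matching has zero reduced cost, so it is the optimal one omitting that site. These $n$ optimal matchings determine the $e_j$, and the $e_j$ determine $\phi$.

The *root* $o$ is the site whose cell contains $y_n$. We orient $T$ towards $o$, and write $p(a)$ for the parent of $a$. The matching $M_\star$ gives $y_n$ to $o$, and gives every other site $a$ the point on $F_{a\,p(a)}$.

By the *UST* of a network we mean the random spanning tree with probability proportional to the product of its conductances. We call $\omega=((x_a),\phi,o)$ the *environment*, and write $\mathbb P_\omega$ for the conditional law given $\omega$.

**Proposition 2.1.** *The vector $(m_a/n)$ is uniform on the simplex and independent of the sites. Under $\mathbb P_\omega$, the tree $T$ is the UST of $G$. Given also $T$, the points on its facets are independent and uniform.*

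*Proof.* Fix the sites and a labelled tree $(e_j)$. For $e_j=ab$ we have $\phi_a-\phi_b=(x_a-x_b)\cdot y_j$, and these $n-1$ differences are unimodular coordinates for $\phi$. If $dl_j$ denotes length on $F_{e_j}$, then
$$
\prod_{j<n}dy_j=d\phi\prod_{e_j=ab}\frac{dl_j}{|x_a-x_b|}.
$$
This gives the conditional statements, since $y_n$ is independent of the rest. It also shows that the density of $\phi$ is proportional to $\sum_T\prod_{e\in T}c_e$, which vanishes almost everywhere outside $\{\min_a m_a>0\}$.

On that set $\phi\mapsto(m_a/n)$ is a $C^1$ bijection onto the open simplex, with $\partial m_a/\partial\phi_b=c_{ab}$ for $a\ne b$ [5, 16]. By the matrix-tree theorem its Jacobian is proportional to the same sum. ∎

Write $y(a)$ for the partner of $a$ in $M_\star$. A *move* $a\to b$, with $b\ne a$, reassigns $y(a)$ to $b$ and has cost $\rho(y(a),b)$. Any matching $M$ is obtained from $M_\star$ by disjoint directed cycles of moves. The number of moves is $|M\smallsetminus M_\star|$, and their total cost is $\mathcal W(M)-\mathcal W(M_\star)$. The moves $a\to p(a)$ cost zero. All other moves are called *jumps*.

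### 2.2. Facts on spanning trees

We use Wilson's algorithm and the formula $\mathbb P(e\in T)=c_eR_e$, where $R_e$ is the effective resistance [20]. We also use the following properties [19, Section 6].

- Increasing events depending on disjoint sets of edges are negatively correlated.
- Deleting edges, while keeping the network connected, makes the UST stochastically larger on the remaining edges.
- Identifying vertices makes the UST stochastically smaller.

Let $U$ be a proper subset of the vertices of a finite connected network, and let $\sigma$ be a choice of signs on the edges. Let $\Delta_U^\sigma$ be the Dirichlet Laplacian on $U$, with off-diagonal entries $-\sigma_ec_e$. Let $H^\sigma(v,e)$ be the expected product of the signs along the random walk from $v$, on the event that it leaves $U$ through $e$. Fomin's identity [12] reads
$$
\det\big[H^\sigma(v_i,e_k)\big]=\sum_\gamma \operatorname{sgn}(\gamma)\,\sigma(\gamma)\,c(\gamma)\,\frac{\det\Delta^\sigma_{U\smallsetminus\gamma}}{\det\Delta^\sigma_U}.\tag{1}
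$$
The sum is over systems of self-avoiding paths, disjoint in $U$, from the $v_i$ to the $e_k$. The factors $\sigma(\gamma)$ and $c(\gamma)$ are products over edges, and $\operatorname{sgn}(\gamma)$ is the sign of the pairing. We omit $\sigma$ when all signs are $+$.

## 3. The geometry of the cells

Throughout, $r$ is large and
$$
s=\exp\big(\sqrt{\log r}\big).
$$
Every fixed power of $s$ is $r^{o(1)}$. All statements hold for $r$ large and $n\ge n_0(r)$, and $o(1)$ refers to $r\to\infty$. An event is *negligible* if its probability is at most $r^{-A}$ for every fixed $A$. We write $B(z,t)$ for a disc and $A(z;t,t')$ for an annulus.

Fix a centre $z_0\in\Omega$ at distance at least $2n^{0.49}$ from $\partial\Omega$. All bounds are uniform in $z_0$.

**Definition.** The environment is *regular* at $z_0$ if $x_o\notin B(z_0,r^7)$ and the following hold for every $z\in B(z_0,r^7)$.

- **(R1)** The disc $B(z,\sqrt s)$ contains between $1$ and $10s$ sites.
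- **(R2)** For each $t\in[s,r^7]$ there is a vector $h$ such that $|y-h-x_a|\le Ct^{3/4}$ whenever $x_a\in B(z,t)$ and $y\in V_a$. These cells do not touch $\partial\Omega$.

**Lemma 3.1.** *The failure of regularity is negligible.*

*Proof.* The root lies in $B(z_0,r^7)$ with probability $O(r^{14}/n)$, and (R1) follows from binomial tail bounds.

For (R2) we use the following case of [13, Theorem 1.2 and Remark 1.3(ii)]. Let $\pi$ be a measure on $\mathbb R^2\times\mathbb R^2$ with cyclically monotone support. Let its first marginal be $\mu$, and let its second marginal be Lebesgue measure on $B(z,R_1)$. Let $1\le R_0\ll R_1$, and assume:

- $\int|x-y|^2d\pi\le|B(z,R_1)|\,R_1^{3/4}$;
- for $R_0\le R\le R_1$, the squared Wasserstein distance from $\mu|_{B(z,R)}$ to the uniform measure of the same mass on $B(z,R)$ is at most $|B(z,R)|\,R^{3/4}$.

Then for $CR_0\le t\le R_1/C$ there is $h$ such that $|y-h-x|\le Ct(R_0/t)^{5/16}$ for all $(x,y)\in\operatorname{supp}\pi$ with $x\in B(z,t)$.

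Take $\mu=\sum m_a\delta_{x_a}$, and let $\pi$ send $x_a$ to $V_a$. Take $R_0=s^{1/5}$ and $R_1=n^{0.49}$. For $t\ge s$ the conclusion gives the bound in (R2). It suffices to treat integer centres $z$.

We check the hypotheses by the bisection method of [1]. By Proposition 2.1, $\mu$ is a multiple of $\tilde\mu=\sum w_a\delta_{x_a}$, where the $w_a$ are independent standard exponentials. The factor tends to $1$ in probability. Bernstein's inequality gives, for $D\subset\Omega$ with $|D|\ge R^{1/4}$,
$$
\mathbb P\big(\big|\tilde\mu(D)-|D|\big|>R^{1/8}|D|^{1/2}\big)\le2e^{-cR^{1/4}}.
$$
Identify the discs about $z$ with concentric squares, by an area-preserving bi-Lipschitz map. Apply the inequality, for each integer $R$, to all rectangles with integer corners and area at least $R^{1/4}$ in the corresponding square. Rounding extends the estimate to all radii, and to all rectangles of bounded aspect ratio and side at least $R^{1/4}$.

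Now bisect the square repeatedly, down to side $R^{1/4}$. Each generation rebalances the mass by a displacement $O(R^{1/8})$, and the final displacement is $O(R^{1/4})$. The squared distance is therefore $O(R^{5/2})$, outside a negligible event.

The same argument on $\Omega$ gives $\int|x-y|^2d\pi\le Cn^{5/4}$, which implies the first hypothesis. Combined with the conclusion at $t=R_1/C$, it also gives $|h|\ll R_1$ at that scale. So the cells in question stay away from $\partial\Omega$. ∎

From now on the environment is regular, unless we average over it.

**Lemma 3.2.** *Let $z,t,h$ be as in (R2).*

1. *If $\rho(y,a)\le1$, and $x_a$ or $y-h$ lies in $B(z,t/2)$, then $|y-h-x_a|\le Ct^{3/4}$.*
2. *The sum of $|F_{ab}|\,|x_a-x_b|$ over the edges in $B(z,t)$ is at most $Ct^2$.*

*Proof.* (1) For any site $b$ and any $y'\in V_b$, adding $\psi_a(y)\ge\psi_b(y)-\frac12$ to $\psi_b(y')\ge\psi_a(y')$ gives
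$$
(x_a-x_b)\cdot(y-y')\ge-\tfrac12 .
$$
Suppose that the segment from $x_a$ to $y-h$ is much longer than $t^{3/4}$. Mark the point of the segment at distance $C't^{3/4}$ from an endpoint lying in $B(z,t/2)$, with $C'$ large. By (R1) there is a site $x_b$ within $\sqrt s$ of the mark. By (R2), $y'-h$ is within $Ct^{3/4}$ of $x_b$. The two factors then point in nearly opposite directions, and the inequality fails.

(2) By monotonicity, $(x,y)\mapsto x+y$ is injective on $\{x\in\partial\psi(y)\}$. So the rectangles $[x_a,x_b]+F_{ab}$ have disjoint interiors. They all lie in $B(2z+h,Ct)$. ∎

Draw $G$ with straight edges. Near $z_0$ it is the weighted Delaunay subdivision dual to the cells, and its faces correspond to the corners of the cells. By Lemma 3.2(1) with $t=s$, the cells, edges and faces in $B(z_0,2r^6)$ have diameter at most $Cs^{3/4}$. The same bound holds for any move of cost at most $1$ with an endpoint there.

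Very large conductances need separate treatment. Call an edge *heavy* if $c_e>\lambda:=s^{10}$. Split each heavy edge into two parallel copies, of conductances $\lambda$ and $c_e-\lambda$. This does not change the law of $T$. Let $S$ be the set of heavy edges whose second copy is in the tree. Given $S$, the tree $T/S$ is the UST of a network $G_S$. This network is obtained by contracting $S$ and lowering the other heavy conductances to $\lambda$.

**Definition.** Consider a plane network and its dual, with dual conductances $1/c_e$. The pair is *flat* if it can be drawn with the following two properties.

- Edges and faces in $B(z_0,r^6)$ have diameter at most $Cs^{3/4}$.
- In each disc $B(z,t)\subset B(z_0,r^6)$ with $t\ge s$, there are complex functions $\xi$ on the primal vertices and $\zeta$ on the dual vertices. Each is within $Ct^{3/4}$ of the position, and the sums over the edges of the disc satisfy
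$$
\sum_e\Big(c_e|d\xi|^2+\frac{|d\zeta|^2}{c_e}\Big)\le Ct^2,\qquad \sum_e\frac{|d\zeta-ic_e\,d\xi|^2}{c_e}\le\frac{Ct^2}{s}.\tag{2}
$$

Here $d\xi$ is the increment along $e$, and $d\zeta$ is the increment along the dual edge, crossing $e$ from right to left. The definition is symmetric in the two networks, and we call each of them flat.

**Lemma 3.3.** *The networks $G$ and $G_S$ are flat, uniformly in $S$.*

*Proof.* For $G$, let $\xi$ be the position of the site, and let $\zeta$ be the corner of the cells minus $h$. Then $d\zeta=ic_e\,d\xi$, and Lemma 3.2(2) applies.

A heavy edge has length at most $s/\lambda$. By (R1), a connected cluster of heavy edges has diameter at most $Cs^3/\lambda$. For $G_S$, keep $\zeta$, and let $\xi$ be the position of any site of the contracted cluster. Each edge contributes at most $Cs^6/\lambda$ to the second sum in (2). Its contribution to the first sum is at most twice the old one, plus $Cs^6/\lambda$. By (R1) and planarity there are at most $Ct^2$ edges. ∎

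## 4. Random walks on flat networks

In this section the network is flat, the centre $z$ lies in $B(z_0,r^5)$, and the radii lie in $[s,r^5]$. *Rescaling* sends $z$ to $0$ and a chosen radius to $1$. Limits are taken along arbitrary sequences with $r\to\infty$, so the resulting estimates are uniform.

**Lemma 4.1.** *After rescaling, the random walk from any convergent sequence of starting points, stopped on leaving a fixed disc, converges to Brownian motion up to time parametrisation.*

*Proof.* Fix a disc $D$ and a holomorphic polynomial $f+ig$. By (2) and the Cauchy–Riemann equations,
$$
\sum_e\frac{|dg(\zeta)-c_e\,df(\xi)|^2}{c_e}\to0
$$
on bounded sets. Let $H$ be discrete harmonic in $D$ and equal to $f(\xi)$ outside, and put $w=H-f(\xi)$. The flow $dg(\zeta)$ has no divergence, so
$$
\sum c_e\,dw^2=\sum\big(dg(\zeta)-c_e\,df(\xi)\big)\,dw .
$$
By Cauchy–Schwarz, $\sum c_e\,dw^2\to0$.

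Suppose that $w(v)\ge\theta>0$. By the maximum principle there is a path from $v$ to the outside of $D$ on which $H\ge H(v)$. On an initial piece of diameter $c\theta$ we have $w\ge\theta/2$. Say that this piece has vertical extent at least $c\theta/2$; the horizontal case is the same.

For a height $u$ in the middle half of that range, consider the edges whose duals cross the level $\operatorname{Im}\zeta=u$. They contain a path that follows the horizontal line of height $u$, within $o(1)$, across a neighbourhood of $D$. This path meets both our piece and the outside of $D$. Hence the sum of $|dw|$ over these edges is at least $\theta/2$. Integrating in $u$ and using (2),
$$
c'\theta^2\le\sum|d\zeta|\,|dw|\le C\Big(\sum c_e\,dw^2\Big)^{1/2}\to0,
$$
a contradiction. The same applies to $-w$, so $w\to0$ uniformly.

Harmonic polynomials are dense in $C(\partial D)$. Hence the exit distribution of every disc converges to harmonic measure. Apply this to the successive exits from discs of a small fixed radius, and then let that radius tend to zero. ∎

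We use two consequences.

First, the walk follows any fixed tube with probability bounded below. In particular it can surround an annulus, and then it hits every path crossing that annulus.

Second, let $H\ge0$ be harmonic in a fixed rescaled domain. There is a path from $v$ to the boundary on which $H\ge H(v)$, and a walk from a nearby vertex $v'$ hits it with probability close to $1$. So $H(v')/H(v)$ is close to $1$, uniformly on compact sets. This gives Harnack's inequality. It also shows that bounded discrete harmonic functions have locally uniform subsequential limits. These limits are harmonic, by Lemma 4.1.

The *loop measure* gives a rooted closed walk of length $k$ its probability divided by $k$. A loop is *odd* if it winds an odd number of times around a fixed face containing $z$. From now on $\sigma$ is a choice of signs whose product is $-1$ exactly on the odd loops. Expanding the logarithm gives
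$$
\frac{\det\Delta^\sigma_U}{\det\Delta_U}=e^{2\nu(U)},\tag{3}
$$
where $\nu(U)$ is the mass of the odd loops in $U$.

**Lemma 4.2.** *We have $\nu(A(z;t,t'))=\frac18\log(t'/t)+o(\log r)$.*

*Proof.* Let $U_1,U_2$ be disjoint vertex sets in a domain $D$. Let $P(v,u)$ be the probability that the walk from $v$, killed outside $D$, visits $U_2$ and then first enters $U_1$ at $u$. The loops in $D$ that visit both sets have mass
$$
\sum_{k\ge1}\frac1k\sum_{u\in U_1}P^k(u,u).\tag{4}
$$
The odd ones are counted by restricting the parity of the walk.

Fix a large $Q$ and rescale. Let $D=A(0;\frac12,2Q)$, and let $U_1,U_2$ be opposite quarters of $A(0;1,Q)$. Every odd loop in $A(0;1,Q)$ visits both. With or without the parity restriction, $P^k(\cdot,u)$ is nonnegative and harmonic near $U_1$.

Divide $U_1$ into small pieces. In $P^k(u,u)$, replace the starting point by a fixed vertex of the piece containing $u$. This changes each term by a factor close to $1$. The sum over $u$ in a piece is now a probability, which converges by Lemma 4.1. The terms decay geometrically in $k$. So the odd part of (4) has a limit that does not depend on the network.

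We may therefore compute this limit on the square lattice, whose loop measure converges to the Brownian one [18]. Map the annulus conformally to a cylinder of circumference $2\pi$. There the odd Brownian loops have mass per unit length
$$
\sum_{k\text{ odd}}\int_0^\infty u^{-2}e^{-2\pi^2k^2/u}\,du=\frac18 .
$$
Thus an annulus of ratio $Q$ has odd mass $(\frac18+o_Q(1))\log Q$ for large $r$, where $o_Q(1)\to0$ as $Q\to\infty$. Summing over the annuli with radii $t_i=Q^it$ gives the lower bound.

For the upper bound, consider a loop whose smallest radius lies in $[t_i,t_{i+1})$. Either it stays in $A(z;t_i,4t_{i+1})$, or it crosses $A(z;t_{i+1},4t_{i+1})$. From radius $t_{i+1}$, the walk reaches radius $t_i$ before $4t_{i+1}$ with probability at least $c/\log Q$. By (4) and Harnack's inequality, the loops of the second kind have mass at most
$$
C\sum_k\frac1k\Big(1-\frac c{\log Q}\Big)^k=O(\log\log Q).
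$$
Sum over $i$, and let $Q\to\infty$. ∎

A function is *antiperiodic* if it lives on the double cover branched at the face of $z$ and changes sign between the sheets. The kernel $H^\sigma$ solves the Dirichlet problem for such functions. Write $\|H\|_u=\max_{B(z,u)}|H|$.

**Lemma 4.3.** *Let $H$ be harmonic on a vertex set that agrees with $A(z;t,t')$ up to distance $Cs^{3/4}$. Assume that $|H|\le1$ and that $H$ vanishes on the inner boundary.*

1. *If $H$ is antiperiodic, then $\|H\|_{3t}\le(t/t')^{1/2}r^{o(1)}$.*
2. *If $H$ is single-valued and has zero flux through the inner boundary, then $\|H\|_{3t}\le(t/t')\,r^{o(1)}$.*

*Proof.* Fix a large $Q$, and take $2Qt\le u\le t'/(2Q)$. Rescale by $u$ and divide by $\|H\|_{Qu}$. Any limit is harmonic and bounded by $1$ on $A(0;1/Q,Q)$.

In case (1) its Fourier series has half-integer frequencies, so it is $O(Q^{-1/2})$ on the unit circle. In case (2) its oscillation on the unit circle is $O(Q^{-1})$. It also vanishes somewhere on that circle. Otherwise $H$ would have one sign inside, and its flux would not be zero.

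By the maximum principle, $\|H\|_u\le CQ^{-1/2}\|H\|_{Qu}$ in case (1), and $\|H\|_u\le CQ^{-1}\|H\|_{Qu}$ in case (2). The constant $C$ does not depend on $Q$. Iterate, and let $Q\to\infty$. ∎

**Lemma 4.4.** *For $|\alpha|=1$, let $H_\alpha$ be the antiperiodic harmonic function in $B(z,r)$ with boundary values $\operatorname{Re}\big(\alpha\sqrt{(x-z)/r}\big)$. Then $\|H_\alpha\|_s\ge r^{-1/2-o(1)}$.*

*Proof.* Fix $\theta\in(0,\frac12)$, then a large $Q$, and let $u_k=rQ^{-k}$. We show by induction that
$$
\|H_\alpha\|_{u_{k-1}}\le Q^{1/2+\theta}\|H_\alpha\|_{u_k}
$$
as long as $u_{k-1}\ge s$. For $k=1$ this holds because, by Lemma 4.1, the rescaled $H_\alpha$ converges to $\operatorname{Re}(\alpha\sqrt x)$.

Assume it for $k$. Rescale by $u_k$ and divide by $\|H_\alpha\|_{u_k}$. Any limit has the form $\sum_{j\ge0}\operatorname{Re}(a_jx^{j+1/2})$, with $|a_j|\le2Q^{\theta-j}$. Its maximum modulus on the unit circle is $1$, so $|a_0|\ge\frac12$. Its maximum modulus on the circle of radius $1/Q$ is then at least $Q^{-1/2}/4>Q^{-1/2-\theta}$. This proves the claim for $k+1$.

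Multiplying these inequalities proves the lemma, since $\theta$ is arbitrary. ∎

## 5. Arms of the matching tree

An *arm* across $A(z;t,t')$ is a directed path of $T$ with one end in $B(z,t)$ and the other outside $B(z,t')$. Either direction is allowed. By *$j$ arms* we mean $j$ vertex-disjoint arms. We need only $j=2,3$, with the exponents
$$
\alpha_2=\tfrac34,\qquad\alpha_3=2 .
$$

### 5.1. One annulus

Let $z\in B(z_0,r^3)$, $t\ge2s$ and $100t\le t'\le r^4$. Condition on $S$. Among the edges of $G_S$ contained in $A(z;2t,t'/2)$, one connected component $\mathsf A$ contains all those not within $Cs^{3/4}$ of the two circles. It has an inner face and an outer face. Its other faces are faces of $G_S$.

A *crossing* is a path in $\mathsf A$ from the inner face to the outer face. Disjoint arms of $T$ give disjoint crossings in $T/S$. Indeed, two arms that met the same contracted cluster of $\mathsf A$ would both pass through its site nearest to the root.

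Call a family of disjoint crossings *admissible* if the effective conductance in $\mathsf A$ between any two of them is at most $s^{13}$.

**Lemma 5.1.** *Outside a negligible event, uniformly in $\omega$ and $S$, every family of disjoint crossings in the UST of $G_S$ is admissible.*

*Proof.* There are polynomially many choices for the endpoints of two crossings $\gamma,\gamma'$, so we fix them. Condition on $\gamma$, and run Wilson's algorithm rooted at $\gamma$. Then $\gamma'$ lies in the traces of the two walks from its endpoints, stopped on hitting $\gamma$.

Take a Whitney cover of $B(z,t')$ by grid squares of sides $2^ks$, $k\ge0$. Each square is within $C2^ks$ of $\gamma$, and for $k\ge1$ its double avoids $\gamma$. There are $O(\log r)$ sizes.

From a square of side $2^ks$, the walk hits $\gamma$ before moving a distance $C'2^ks$ with probability at least $c$. So the number of squares of each size that it visits has an exponential tail. Outside a negligible event, the two walks visit $O(\log^3r)$ squares in all.

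For $k\ge1$, a square has effective conductance at most $C$ to $\gamma$, by (2) applied to a cutoff function of $\xi$. For $k=0$, its vertices outside $\gamma$ have conductance at most $Cs^2\lambda$ to $\gamma$. Effective conductance is subadditive, and it decreases on passing from $G_S$ to $\mathsf A$. ∎

**Lemma 5.2.** *The UST of $G_S$ contains an admissible family of $j$ crossings with probability at most $(t/t')^{\alpha_j}r^{o(1)}$.*

*Proof.* The event is increasing, so we may use the UST of $\mathsf A$ instead. Write $Z(\cdot)$ for the total weight of spanning trees. Let $Z_j$ be the total weight of the spanning forests of $\mathsf A$ with $j$ components, each touching both the inner and the outer face.

*Reduction to forests.* For an admissible family $\gamma$, let $\mathsf A/\gamma$ be obtained by contracting each path. Let $\mathsf A/\!/\gamma$ be obtained by also identifying the $j$ resulting vertices. The ratio $Z(\mathsf A/\gamma)/Z(\mathsf A/\!/\gamma)$ is the determinant of a positive Schur complement of size $j-1$. Its diagonal entries are the conductances from one path to the others. By Hadamard's inequality the ratio is at most $s^C$.

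Order the admissible families, and decompose according to the first one contained in the tree. The event that no earlier family is present is decreasing. It is therefore at least as likely in $\mathsf A/\!/\gamma$ as in $\mathsf A/\gamma$. A spanning tree of $\mathsf A/\!/\gamma$, together with $\gamma$, is a forest counted by $Z_j$, and each forest has at most one first family. So our probability is at most $s^CZ_j/Z(\mathsf A)$.

*Duality.* Let $U$ be the set of dual vertices of $\mathsf A$ other than the inner and the outer face. The dual of a forest counted by $Z_j$ is a connected spanning subgraph with $j$ faces, each incident to both special vertices. It therefore consists of $j$ paths between these vertices, disjoint in $U$, with trees attached. In the dual network, with conductances $c^*=1/c$, we get
$$
\frac{Z_j}{Z(\mathsf A)}=\frac{Y_j}{Y_1},\qquad Y_j=\sum_{\gamma}c^*(\gamma)\frac{\det\Delta_{U\smallsetminus\gamma}}{\det\Delta_U},
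$$
where the sum is over such sets of $j$ paths.

The quantity $Y_1$ is the effective conductance between the two special vertices. The unit flow $d\arg(\xi-z)/2\pi$ has energy at most $C\log r$, by (2). Hence $Y_1\ge c/\log r$.

For a dual edge $e$ from the inner vertex to $v_e\in U$, and a dual edge $e'$ at the outer vertex, put $\Lambda^\sigma(e,e')=c^*_eH^\sigma(v_e,e')$. Let $p_e$ be $c_e^*$ times the probability that the walk from $v_e$ reaches radius $4t$ before the inner vertex. Then $\sum_ep_e$ is the conductance of an annulus of ratio $2$, so it is at most $C$ by (2).

Fix the sets $I,J$ of first and last edges of the $j$ paths. In the universal cover of the annulus, disjoint paths preserve order. So the possible connections differ by shifts. A shift by one changes the pairing by a $j$-cycle, and the total winding by one turn. Thus all terms in (1) have the same sign, provided we use no signs for $j=3$ and the signs $\sigma$ for $j=2$.

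*The case $j=2$.* The set $U\smallsetminus\gamma$ contains no odd loop. By (1) and (3),
$$
Y_2=e^{2\nu(U)}\sum_{I,J}|\det\Lambda^\sigma_{I,J}| .
$$
By Lemma 4.3(1), row $e$ of $\Lambda^\sigma$ has $\ell^1$ norm at most $p_e(t/t')^{1/2}r^{o(1)}$. With Lemma 4.2, this gives $Y_2\le(t'/t)^{1/4}(t/t')\,r^{o(1)}$.

*The case $j=3$.* Here $Y_3=\sum_{I,J}|\det\Lambda_{I,J}|$. Let $q$ be the probability vector proportional to $\sum_e\Lambda(e,\cdot)$. Outer boundary values of $q$-mean zero give zero flux. By Lemma 4.3(2), row $e$ of $\Lambda$ equals $b_eq$, with $0\le b_e\le p_e$, up to an error of $\ell^1$ norm at most $p_e(t/t')r^{o(1)}$. Expand each determinant by rows. Terms with two copies of $q$ vanish, so $Y_3\le(t/t')^2r^{o(1)}$. ∎

### 5.2. Several centres

**Definition.** A point $z\in\mathbb Z^2$ *has $\mathcal A_j(\ell,K)$* if there are at most $K$ disjoint annuli centred at $z$ such that:

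- their radii lie in $[2s,\ell]$;
- each is crossed by $j$ arms;
- the product of their ratios is at least $\ell/s^K$.

The point $z$ is *$\tau$-soft* if some edge $ab\in T$ with $|x_a-z|\le1$ carries a point $y$ with $\rho(y,a')\le\tau$ for a third site $a'$. A site has one of these properties if its nearest integer point does.

The property $\mathcal A_j(\ell,K)$ is automatic for $\ell\le s^K$. It implies $\mathcal A_j(\ell',K)$ for $\ell'\le\ell$, and also $\mathcal A_j(s\ell,K+1)$.

**Proposition 5.3.** *Fix $K$ and $N$. Let $z_1,\dots,z_N\in\mathbb Z^2\cap B(z_0,r^3)$ and $1\le\ell\le r^4$. Put $d_i=\max\{1,\min(\ell,\min_{k<i}|z_i-z_k|)\}$. In a regular environment,*
$$
\mathbb P_\omega\big(\text{all }z_i\text{ have }\mathcal A_j(\ell,K)\big)\le r^{o(1)}\prod_id_i^{-\alpha_j}.\tag{5}
$$
*If the mutual distances are at least $\max(\ell,4s)$, and $r^{-2}\le\tau\le1$, then*
$$
\mathbb P\big(\omega\text{ is regular, and all }z_i\text{ are }\tau\text{-soft and have }\mathcal A_3(\ell,K)\big)\le r^{o(1)}\big(\tau^{3/4}\ell^{-2}\big)^N.\tag{6}
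$$

*Proof.* From the annuli around $z_i$, remove the radii above $d_i/4$. For each $k>i$, also remove the radii between $|z_i-z_k|/2$ and $2|z_i-z_k|$. Round the remaining radii to powers of two, and discard the annuli of ratio below $100$.

All remaining annuli are disjoint. Those around $z_i$ have ratios with product at least $d_ir^{-o(1)}$. There are only $(\log r)^{O(1)}$ possible patterns of radii.

Condition on $S$. By Lemma 5.1 we may replace the arm events by the events of Lemma 5.2. These are increasing and depend on disjoint sets of edges. Negative correlation gives (5).

For (6), sample in advance an independent uniform point on every facet. Softness is then an increasing event, depending only on edges in $B(z_i,s)$. Negative correlation, first in $G_S$ and then in $G$, bounds the conditional probability given $\omega$ by
$$
r^{o(1)}\ell^{-2N}\prod_i\mathbb P_\omega(z_i\text{ is }\tau\text{-soft}),
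$$
up to a negligible term.

Along $F_{ab}$, the function $\rho(\cdot,a')$ is affine, with slope twice the distance from $x_{a'}$ to the line $x_ax_b$. Therefore
$$
\mathbb P_\omega\big(ab\in T\text{ and its point has }\rho(y,a')\le\tau\big)\le\frac{\tau R_{ab}}{4\operatorname{area}(x_ax_bx_{a'})}.
$$

We now bound $R_{ab}$. Both cells are convex, so each contains a disc of radius $u=\min(m_a,m_b)/(4s)$. Translate the segment between the two centres perpendicularly, by a uniform amount in $[-u,u]$. The cells it meets form a random path from $a$ to $b$, which stays within distance $s$ of $x_a$. This path uses an edge $e$ with probability $q_e\le|F_e|/(2u)$. By Thomson's principle,
$$
R_{ab}\le\sum_e\frac{q_e^2}{c_e}\le\sum_e\frac{q_e}{c_e}\le\frac{s^C}{\min(m_a,m_b)}.
$$

Using $\min(1,x)\le x^{3/4}$, we obtain
$$
\mathbb P_\omega(z_i\text{ is }\tau\text{-soft})\le s^C\tau^{3/4}\sum\big(\min(m_a,m_b)\operatorname{area}(x_ax_bx_{a'})\big)^{-3/4},
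$$
where the sum is over distinct triples of sites in $B(z_i,s)$.

These discs are disjoint, so the product over $i$ involves $3N$ distinct sites. By Proposition 2.1 the masses are independent of the sites. For a fixed number of distinct indices, $\mathbb E\prod m_a^{-3/4}$ is bounded uniformly in $n$. Finally, $\operatorname{area}^{-3/4}$ is locally integrable. So the expectation of the product is at most $(s^C\tau^{3/4})^N$. ∎

**Corollary 5.4.** *Fix $K$ and $\theta>0$. In a regular environment, the following holds outside a $\mathbb P_\omega$-negligible event. For every $\ell\in[1,r^2]$, every disc of radius $4\ell$ centred in $B(z_0,r^2)$ contains at most $\ell^{2-\alpha_j}r^\theta$ sites that have $\mathcal A_j(\ell,K)$.*

*Proof.* Sum (5) over $z_N$, then over $z_{N-1}$, and so on. The $N$-th moment of the number of such integer points is at most $\ell^{(2-\alpha_j)N}r^{o(1)}$, for every fixed $N$. Apply Markov's inequality, a union bound over integer centres and dyadic $\ell$, and (R1). ∎

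## 6. A first bound: cheap cycles cover few sites

A *$\tau$-walk* is a directed walk of moves whose jumps all cost at most $\tau\le1$. Near $z_0$, the starting site of each of its jumps is $\tau$-soft. The walk is *minimal* if no $\tau$-walk with the same ends has fewer jumps. A minimal walk jumps at most once from each site. We locate a jump at its starting site.

**Lemma 6.1.** *Let $x_a\in B(z_0,r^3)$ and $\ell\le r^4$. Consider a $\tau$-walk whose jumps in $B(x_a,\ell)$ are covered by $K$ discs of radius $s$.*

1. *If the walk starts outside $B(x_a,\ell)$ and ends at $a$, then $a$ has $\mathcal A_2(\ell,K+2)$.*
2. *Suppose that the walk jumps from $a$, and is outside $B(x_a,\ell)$ at some earlier time and at some later time. Suppose also that no subwalk in this disc containing a jump can be replaced by a jump-free walk in the disc with the same ends. Then $a$ has $\mathcal A_3(\ell,K+2)$.*

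*Proof.* Let $z$ be the integer point nearest to $x_a$. From the radii in $[10s,\ell/2]$, remove $[d/2,2d]$ for each distance $d$ from $z$ to the centre of a covering disc. At most $K+1$ annuli remain, and their ratios have product at least $\ell/(20s\,4^K)$. No jump lies within distance $s$ of them. Let $A(z;t,t')$ be one of these annuli.

(1) Follow the walk from its last visit outside $B(z,t')$ to its next entrance in $B(z,t-s/2)$. This piece has no jump, so it is an inward arm. Its continuation in $T$ towards the root gives a disjoint outward arm.

(2) Take the excursion of the walk in $B(z,t')$ that contains the given jump, including the entrance and exit steps. All its jumps lie in $B(z,t-s)$. Consider three paths:

- the part $\gamma_1$ before its first jump;
- the continuation $\gamma_2$ of $\gamma_1$ in $T$, until it leaves $B(z,t')$;
- the part $\gamma_3$ after its last jump.

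Each is an arm. The first two are disjoint pieces of one branch. If $\gamma_3$ met that branch, we could follow the branch and then $\gamma_3$. This would replace the excursion by a jump-free walk, which is excluded. ∎

Fix $\theta\in(0,\frac1{10})$, and put $\eta=r^{-\theta}$. The next lemma is the central step of the proof.

**Lemma 6.2.** *There is $K=K(\theta)$ such that the following holds with probability at least $1-r^{-11}$. For every $\tau\le\eta$ and every minimal $\tau$-walk, the jumps in $B(z_0,r^2)$ are covered by $K$ discs of radius $s$.*

*Proof.* Let $t_k=4s\,r^{k\theta/4}$ and $N=\lceil100/\theta\rceil$. We prove by induction that there is a constant $K_k$ with the following property. For every such walk, the jumps in any disc $B(z,t_k)$ with $|z-z_0|\le r^3-2t_k$ are covered by $K_k$ discs of radius $s$. This is trivial for $k=0$.

Assume it for $k$. Consider a jump in $B(z,t_{k+1})$ at distance more than $t_k$ from both ends of the walk. By minimality and Lemma 6.1(2), its site has $\mathcal A_3(t_k,K_k+2)$. This site is also $\eta$-soft.

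By (6), the probability that $\omega$ is regular and that one of the discs $B(z,t_{k+1})$ contains $N$ such sites, at mutual distances at least $2t_k$, is at most
$$
r^{6+o(1)}\big(t_{k+1}^2\,\eta^{3/4}\,t_k^{-2}\big)^N=r^{6-N\theta/4+o(1)}\le r^{-18}.
$$
Outside this event, the jumps in $B(z,t_{k+1})$ lie in $N+2$ discs of radius $2t_k$. The induction hypothesis then gives $K_{k+1}=C(N+2)K_k$.

After at most $8/\theta+1$ steps we have $t_k\ge r^2$. ∎

Put $K'=2K+10$. Let $\mathcal G$ be the event that $\omega$ is regular, and that the conclusions of Lemma 6.2 and of Corollary 5.4 hold, the latter with parameters $K'$ and $\theta/2$. Then $\mathbb P(\mathcal G)\ge1-r^{-10}$.

For a site $a$ on a closed $\tau$-walk, let $D_\tau(a)$ be the largest distance from $x_a$ reached by a closed $\tau$-walk through $a$.

**Lemma 6.3.** *On $\mathcal G$, the following hold for $x_a\in B(z_0,r)$, $\tau\le\eta$ and $1\le\ell\le r$.*

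1. *If a $\tau$-walk from outside $B(x_a,\ell)$ ends at $a$, then $a$ has $\mathcal A_2(\ell,K')$.*
2. *A $\tau$-walk inside $B(x_a,2\ell)$ visits at most $\ell^{5/4}r^\theta$ distinct sites.*
3. *If $a$ lies on a closed $\tau$-walk and $\ell\le\max(1,D_\tau(a))<2\ell$, then some $\tau$-soft site in $B(x_a,2\ell)$ has $\mathcal A_3(\ell,K')$.*

*Proof.* (1) Replace the walk by a minimal one, and apply Lemmas 6.2 and 6.1(1).

(2) Let $v$ be the start of the walk. As in (1), every visited site $b$ has $\mathcal A_2(|x_b-x_v|,K')$. Apply Corollary 5.4 to each dyadic range of $|x_b-x_v|$, and sum.

(3) Every closed walk has a jump, because $T$ has no directed cycle. This settles the case $\ell\le s^{10}$.

Otherwise let $D=D_\tau(a)$, and let $v$ be a site at which it is attained. Join $a$ to $v$, and $v$ to $a$, by minimal walks. The resulting closed walk stays within distance $D$ of $x_a$. Its jumps lie in $2K$ discs of radius $s$, so there are at most $s^3$ of them.

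Put $t=D/s^4$. Whenever possible, replace a subwalk that contains a jump and lies in a disc of radius $t$ by a jump-free walk in that disc with the same ends. There are at most $s^3$ replacements, and each lowers the diameter by at most $4t$.

The final closed walk has diameter at least $D/2$. It still has a jump, which is one of the original ones. By Lemma 6.1(2), the site of that jump has $\mathcal A_3(t,2K+2)$, and hence $\mathcal A_3(\ell,K')$. ∎

**Proposition 6.4.** *For $\epsilon=r^{-5/4-4\theta}$ and $r$ large, $\limsup_n\mathbb E\,\delta_n(\epsilon)\le r^{-3/4+2\theta}$.*

*Proof.* Each cycle $\Gamma$ of $M_\epsilon$ costs at most $\epsilon|\Gamma|$, since otherwise we could undo it. So at most a fraction $\epsilon/\eta$ of the moves of $M_\epsilon$ cost more than $\eta$.

Let $L=\lceil r^{5/4+2\theta}\rceil$. Call a site on one of these cycles *quiet* if the $L$ moves preceding it on its cycle all cost at most $\eta$. Since $L\epsilon/\eta\le\frac12$, at least half of the sites on the cycles are quiet.

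Work on $\mathcal G$, and let $a$ be a quiet site in $B(z_0,r)$, on the cycle $\Gamma$.

If $|\Gamma|>L$, then by Lemma 6.3(2) the preceding $L$ moves do not stay in $B(x_a,r)$. So $a$ has $\mathcal A_2(r,K')$.

If $|\Gamma|\le L$, choose $\tau=2^k\epsilon$ with $\epsilon|\Gamma|\le\tau<2\epsilon|\Gamma|$. Then $\tau\le\eta$, and $\Gamma$ is a closed $\tau$-walk. If $D_\tau(a)\ge r$, then again $a$ has $\mathcal A_2(r,K')$.

By Corollary 5.4, these two cases account for at most $r^{5/4+\theta}$ sites.

In the remaining case, choose a power of two $\ell\le r$ with $\ell\le\max(1,D_\tau(a))<2\ell$. Lemma 6.3 gives three facts:

- $a$ has $\mathcal A_2(\ell,K')$;
- $\tau\le2\epsilon\,\ell^{5/4}r^\theta\le(\ell/r)^{5/4}$;
- within distance $2\ell$ of $a$ there is a $\tau$-soft site with $\mathcal A_3(\ell,K')$.

Fix $\tau$ and $\ell$. By (6), the expected number of $\tau$-soft integer points with $\mathcal A_3(\ell,K')$ in $B(z_0,4r)$ is at most $r^{2+o(1)}\tau^{3/4}\ell^{-2}$. By Corollary 5.4, each accounts for at most $\ell^{5/4}r^\theta$ sites $a$. The product is at most
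$$
r^{2+\theta+o(1)}(\ell/r)^{15/16}\,\ell^{-3/4}\le r^{5/4+\theta+o(1)}.
$$

There are $O(\log^2r)$ pairs $(\tau,\ell)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $1$. So $B(z_0,r)$ contains at most $r^{5/4+\theta+o(1)}$ quiet sites on average.

Finally, $O(n/r^2)$ such discs cover $\Omega$, apart from a boundary layer of area $O(n^{0.99})$. ∎

## 7. A second bound: there are many long cheap cycles

For an edge $e\notin T$, let $\Gamma_e$ be the cycle of $T\cup\{e\}$.

**Lemma 7.1.** *In a regular environment, for every $z\in B(z_0,r)$,*
$$
\sum_{e\subset B(z,4s)}c_e\,\mathbb P_\omega\big(e\notin T,\ \Gamma_e\subset B(z,r),\ \operatorname{diam}\Gamma_e\ge r/5\big)\ge r^{-3/4-o(1)}.
$$

*Proof.* Each event asks that the tree contain a path of a certain kind, so it is increasing. We may therefore identify all sites outside $U=B(z,r)$, and use the UST of this wired network.

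*Two disjoint branches.* The functions $H_\alpha$ of Lemma 4.4 are real-linear in $\alpha$. Let $\kappa=r^{-1/2-o(1)}$ be the bound in that lemma. Choose a site $u$ in $B(z,s)$ where the vector $(H_1,H_i)$ has norm at least $\kappa$. Then choose $\alpha$ orthogonal to that vector, and a site $v$ in $B(z,s)$ with $|H_\alpha(v)|\ge\kappa$.

The determinant of the values of $H_1,H_i$ at $u,v$ has modulus at least $\kappa^2$. By the Cauchy–Binet formula,
$$
\sum_J\big|\det H^\sigma(\{u,v\},J)\big|\ge r^{-1-o(1)},
$$
where $J$ runs over the pairs of exit edges.

A disjoint pair of paths $\gamma$ is the pair of branches from $u$ and $v$ with probability $c(\gamma)\det\Delta_{U\smallsetminus\gamma}/\det\Delta_U$. By (3), the corresponding term of (1) has modulus equal to this probability times $e^{-2(\nu(U)-\nu(U\smallsetminus\gamma))}$. Every odd loop in $A(z;2s,r/2)$ meets $\gamma$. By Lemma 4.2, this factor is at most $r^{-1/4+o(1)}$. So the branches from $u$ and $v$ are disjoint with probability at least $r^{-3/4-o(1)}$.

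*Adjacent starting sites.* Suppose that they are disjoint. Take $h$ from (R2) with $t=10s$. Every circle about $z+h$ with radius in $[2s,3s]$ meets cells of both branches. So almost every such circle crosses a facet between two sites whose branches are disjoint.

These facets have total length at least $s$. Their edges lie in $B(z,4s)$ and have length at most $s$, so their conductances sum to at least $1$. Hence
$$
\sum_{e\subset B(z,4s)}c_e\,\mathbb P(\text{the ends of }e\text{ have disjoint branches})\ge r^{-3/4-o(1)}.
$$

*Closing the cycle.* In Wilson's algorithm, draw the branch from one end of $e$ first. Disjointness requires the walk from the other end to reach radius $r/2$ without hitting it. From there, with probability at least $c$, the walk surrounds $z$ inside $A(z;r/4,3r/4)$. It then hits the first branch in that annulus, and $\Gamma_e$ is as required. ∎

Again fix $\theta\in(0,\frac1{10})$. Let $\mathcal L(z_0)$ be the event that $T$ contains a directed path in $B(z_0,2r)$, with at least $r^{5/4-2\theta}$ sites, whose two ends are adjacent in $G$.

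**Lemma 7.2.** *With probability at least $1-r^{-\theta/3}$, the environment is regular at $z_0$ and $\mathbb P_\omega(\mathcal L(z_0))\ge r^{-2\theta}$.*

*Proof.* Let $\mathcal C$ be the set of cycles in $B(z_0,2r)$ with diameter at least $r/5$. Summing Lemma 7.1 over $r^{2-o(1)}$ disjoint discs gives
$$
\mathbb E_\omega\sum_{e\notin T}c_e\mathbf 1\{\Gamma_e\in\mathcal C\}\ge r^{5/4-o(1)}.
$$
Divided by $Z(G)$, the weight of a connected spanning subgraph whose only cycle is $\Gamma\in\mathcal C$ is counted $|\Gamma|$ times on the left, once for each edge of $\Gamma$.

In such a subgraph, exactly two edges of $\Gamma$ are incident to the site $u$ of $\Gamma$ nearest to the root. Deleting one of them, say $uv$, leaves a tree in which $u$ is an ancestor of $v$. Call $(u,v)$ a *closing pair* of $T$ if $u$ is an ancestor of $v$, the two are adjacent in $G$, and $\Gamma_{uv}\in\mathcal C$. We have shown that
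$$
\mathbb E_\omega\sum_{(u,v)\text{ closing}}c_{uv}\,|\Gamma_{uv}|\ge r^{5/4-o(1)}.\tag{7}
$$

At a closing pair, $u$ has $\mathcal A_3(r,2)$. The three arms are the departure from $v$, the arrival at $u$, and the continuation towards the root. So a given pair is closing with probability at most $r^{-2+o(1)}$.

By Corollary 5.4, outside a negligible event there are at most $r^{\theta/4}$ closing pairs. Each also has $|\Gamma_{uv}|\le r^{5/4+\theta/4}$. This follows as in Lemma 6.3(2), whose proof does not need Lemma 6.2 when the walk has no jumps.

In a regular environment $c_{ab}\le s/|x_a-x_b|$. Therefore
$$
\mathbb E\Big[\mathbf 1_{\text{regular}}\sum_{e\subset B(z_0,2r)}c_e\mathbf 1\{c_e>r^\theta\}\Big]\le Cs^2r^{2-\theta}.
$$
So with probability at least $1-r^{-\theta/3}$, the environment is regular and this sum is at most $r^{2-\theta/2}$. In such an environment, split (7) into three parts.

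- The pairs with $c_{uv}>r^\theta$ contribute at most $r^{5/4-\theta/4+o(1)}$.
- The other pairs with $|\Gamma_{uv}|<r^{5/4-2\theta}$ contribute at most $r^{5/4-3\theta/4+o(1)}$.
- The rest contribute at most $r^{5/4+3\theta/2}\,\mathbb P_\omega(\mathcal L(z_0))+1$.

Comparing with (7) gives the claim. ∎

**Proposition 7.3.** *For $\delta=r^{-3/4-5\theta}$,*
$$
\lim_{r\to\infty}\liminf_{n\to\infty}\mathbb P\big(\mathcal E_n(\delta)\le r^{-2+\theta}\big)=1 .
$$

*Proof.* Take centres $z_i$ on a grid of spacing $5r$, outside the boundary layer. Let $I$ be the set of indices for which the conclusion of Lemma 7.2 holds. By Markov's inequality, $|I|\ge cn/r^2$ with probability at least $1-2r^{-\theta/3}$. Fix such an environment.

The event $\mathcal L(z_i)$ involves the orientation, so it is not local. Let $\mathcal L'_i$ be the event that the undirected tree contains a self-avoiding path of the following form. It begins with a piece in $B(z_i,2r)$, with at least $r^{5/4-2\theta}$ sites, from a site $v$ to a neighbour $u$ of $v$. It then continues until it first leaves $B(z_i,r^4)$.

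For $i\in I$ we have $\mathcal L(z_i)\subset\mathcal L'_i$. The events $\mathcal L'_i$ are increasing, and they are negatively correlated when their centres are more than $4r^4$ apart. By Chebyshev's inequality, at least $|I|r^{-2\theta}/2$ of them occur, with probability tending to $1$ as $n\to\infty$.

Suppose that $\mathcal L'_i$ occurs and $\mathcal L(z_i)$ does not. Then the site of the path nearest to the root comes before $u$. So the continuation is directed towards $u$, and $u$ has $\mathcal A_2(r^4/2,2)$. By (5) and a union bound, this has probability at most $r^{2-3+o(1)}$.

By Markov's inequality, it happens for more than $|I|r^{-1/2}$ indices with probability at most $r^{-1/3}$. Otherwise $\mathcal L(z_i)$ occurs for at least $cn\,r^{-2-2\theta}$ centres.

At each such centre, close the directed path from $v$ to $u$ by the jump $u\to v$. For any $y'\in F_{uv}$, this jump costs
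$$
2(x_u-x_v)\cdot(y(u)-y')\le2s^2,
$$
and all other moves are free. The cycles are disjoint. Together they change at least $cn\,r^{-3/4-4\theta}\ge\delta n$ edges, at a total cost of at most $Cs^2n/r^2$. ∎

## 8. Conclusion of the proof

*Proof of Theorem 1.1.* The parameter $\theta$ in Propositions 6.4 and 7.3 is arbitrary. So Proposition 6.4 and Markov's inequality give the upper bound on $\delta_n(\epsilon)$, and Proposition 7.3 gives the upper bound on $\mathcal E_n(\delta)$.

Comparing any matching with $M_\epsilon$ gives, for all $\delta$ and $\epsilon$,
$$
\mathcal E_n(\delta)\ge\epsilon\,\big(\delta-\delta_n(\epsilon)\big).\tag{8}
$$

Given $\delta$, take $\epsilon=\delta^{5/3+\theta/2}$. By the first upper bound, $\delta_n(\epsilon)\le\delta/2$ with probability tending to $1$ in the iterated limit. Then (8) gives $\mathcal E_n(\delta)\ge\delta^{8/3+\theta}$.

Given $\epsilon$, take $\delta=2\epsilon^{3/5+\theta}$. By the second upper bound, $\mathcal E_n(\delta)\le\epsilon\delta/2$ with probability tending to $1$. Then (8) gives $\delta_n(\epsilon)\ge\epsilon^{3/5+\theta}$. ∎
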